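\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ave}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Aut}{\operatorname{Aut}\Lambda}
\newcommand{\phm}{\varphi_{\max}}

\begin{document}

\title{Densest packings of nearly spherical particles\\ in dimensions 8 and 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations and mean field theory indicate that a small asphericity raises
the jamming density, and Ulam conjectured that in three dimensions no convex
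body packs worse than the sphere. We study the densest packings of nearly
spherical particles in dimensions 8 and 24, with no assumption of lattice
structure or orientational order. We prove that no packing of ellipsoids
whose semi-axes all lie in $[1,1+\Delta_0]$ is denser than the $E_8$ or Leech
sphere packing. Here $\Delta_0>0$ is a small constant that we do not compute,
and the ellipsoids may differ in shape and in volume. This determines the
maximal packing density of every ellipsoid sufficiently close to a sphere.
We then give explicit smooth convex bodies of revolution, arbitrarily close
to the sphere, whose congruent copies pack strictly worse than spheres. The
analogue of Ulam's conjecture is therefore false, even locally, in both
dimensions. The key step is an identity which writes the second variation of
the density as an average of two-dimensional ones.
\end{abstract}

\section{Introduction}

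A nonspherical particle can rotate to make room for its neighbors. In
disordered packings this freedom pays off at once: the jamming density of
ellipsoids has a cusp-like minimum at the sphere~\cite{donev}, and a
perturbative calculation predicts the same for general
shapes~\cite{kallusrandom}. Ikeda, Urbani and Zamponi~\cite{IUZ}, building
on~\cite{brito}, described the effect by a solvable mean field model. In that
model the orientation is an internal variable which shifts each gap by an
amount of order $\Delta$, the deviation from the sphere. It plays the same
role as the radius of a ``breathing'' sphere, and the jamming point increases
with $\Delta$. They leave open the treatment of actual particles, for which
positional and orientational order can interact.

For the densest packings, the corresponding expectation is Ulam's
conjecture~\cite{gardner}: in $\R^3$ the sphere has the lowest maximal packing
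fraction among convex bodies. Kallus proved that it is a local minimum among
centrally symmetric bodies~\cite{kallus3}, and that the derivative at the
sphere is positive in every nontrivial direction~\cite{kalluspess}. He also
showed that in dimensions 4 to 8 and 24 the sphere is not a local minimum
for \emph{lattice} packings~\cite{kallus3}. In a lattice packing all
particles are parallel, so this leaves open whether rotations can recover
the loss.

That question is delicate even for ellipsoids. An affine image of a sphere
packing has the same density, so every ellipsoid packs at least as well as
the sphere. In the plane it packs no better, by a theorem of
L.~Fejes T\'oth~\cite{FT}. In three dimensions, however, Bezdek and Kuperberg
found denser packings of elongated ellipsoids~\cite{BK}, and Donev,
Stillinger, Chaikin and Torquato found crystals with two orientations that
beat the Kepler density arbitrarily close to the sphere~\cite{DSCT}. In
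dimensions 8 and 24 the sphere problem was solved by Viazovska~\cite{V} and
by Cohn, Kumar, Miller, Radchenko and Viazovska~\cite{CKMRV}, using the linear
programming bound of Cohn and Elkies~\cite{CE}. Quantitative stability was
obtained in~\cite{BRR}. Applied to inscribed spheres, these results locate
the density of ellipsoids only within $O(\Delta)$, whereas the crystals
of~\cite{DSCT} gain at order $\Delta^2$.

In this work we solve the problem exactly for nearly spherical ellipsoids in
dimensions 8 and 24. No combination of rotating, breathing and deforming
within a small fixed range increases the density (Theorem~\ref{thm1}).
Moreover, a further quartic deformation of a spheroid makes its densest
packing strictly worse than that of spheres, even when all rotations are
allowed (Theorem~\ref{thm2}). The reason is geometric. In $E_8$ and in the
Leech lattice, the triangular lattices through a bond are distributed
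isotropically around it. As a result, the second variation of the density is
an average of planar ones, and these are controlled by Fejes T\'oth's
circumscribed hexagon argument. In the face-centered cubic lattice this
isotropy fails. The division of a packing into defects and an elastic region
follows a general strategy of crystallization proofs, see~\cite{theil}.
Spherical designs were used for the local optimality of sphere packings
in~\cite{schurmann}.

The paper is organized as follows. In Sec.~\ref{sec:model} we define the
model and state the results. In Sec.~\ref{sec:second} we compute the second
variation. In Sec.~\ref{sec:defects} we bound the cost of defects, and in
Sec.~\ref{sec:crystal} the free volume away from them. In
Sec.~\ref{sec:proofs} we deduce the two theorems, and in
Sec.~\ref{sec:summary} we discuss them. Three technical points are proved in
the appendices.

\section{The model and the main results}
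\label{sec:model}

Throughout, $d=8$ or $24$, and $\Lambda$ is $E_8$ or the Leech lattice,
scaled to have minimal distance 2. Let $v_0$ be its covolume and $B$ the unit
ball. The maximal packing fraction of spheres is $\varphi_d=|B|/v_0$, that is,
$\varphi_8=\pi^4/384$ and $\varphi_{24}=\pi^{12}/12!$.

A packing is a family of convex bodies with disjoint interiors. Its density
is the upper limit of the covered fraction of $[-T,T]^d$ as $T\to\infty$. We
write $\phm(K)$ for the supremum of the densities of packings by congruent
copies of $K$, with arbitrary rotations and reflections.

\begin{theorem}\label{thm1}
For $d=8,24$ there is $\Delta_0>0$ with the following property. Every packing
of $\R^d$ by ellipsoids, not necessarily congruent, whose semi-axes all lie in
$[1,1+\Delta_0]$ has density at most $\varphi_d$. A periodic packing of this
kind has density $\varphi_d$ only if it is an affine image of the sphere
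packing $\Lambda+B$. In particular,
\[
 \phm(E)=\varphi_d
\]
for every ellipsoid $E$ whose longest and shortest axes have ratio at most
$1+\Delta_0$.
\end{theorem}

For a unit vector $e$, and for $p(t)=t^4$ or $p(t)=1-t^4$, define
\begin{equation}\label{body}
 K_{\Delta,\epsilon}=(I+\Delta\,ee^T)\,
 \{\rho\,\omega:\ |\omega|=1,\ 0\le\rho\le 1+\epsilon\,p(e\cdot\omega)\}.
\end{equation}
For small $\epsilon$ this is a centrally symmetric, strictly convex body of
revolution with analytic boundary.

\begin{theorem}\label{thm2}
For $d=8,24$ there is $c>0$ such that, for both choices of $p$, for
$0<\Delta\le\Delta_0$ and for $0<\epsilon\le c\Delta^3$,
\[
 \phm(K_{\Delta,\epsilon})\le\varphi_d\,(1-c\,\Delta\epsilon).
\]
Hence the sphere is not a local minimum of $\phm$, even in the $C^\infty$
topology.
\end{theorem}

\subsection{Known facts}

Let $\RR$ be the set of minimal vectors of $\Lambda$. For $r\in\RR$ we write
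$n=r/2$, and $\ave{\cdot}$ is the average over $r\in\RR$. We use the following
facts~\cite{CS,DGS}.

\begin{itemize}
\item[(L1)] $\RR$ generates $\Lambda$ and is a spherical 7-design: on
polynomials in $n$ of degree at most 7, $\ave{\cdot}$ equals the average over
the sphere. In particular, a symmetric matrix with $n\cdot Sn=0$ for all
$r\in\RR$ is zero.

\item[(L2)] Two minimal vectors at $60^\circ$ span a \emph{hexagonal plane}
$\Pi$, and $\Lambda\cap\Pi$ is a triangular lattice. Each $r\in\RR$ lies in
the same number of such planes. The unit vectors $\pm n^\perp\in\Pi$
orthogonal to $r$, as $\Pi\ni r$ varies, form a 2-design in $r^\perp$. (They
are the derived designs with 56 and 4600 points.)

\item[(L3)] The covering radius of $\Lambda$ is $\sqrt2$.

\item[(L4)] Every $\Aut$-invariant quadratic form on
$\R^d\otimes\mathrm{Sym}^2\R^d$ is $O(d)$-invariant. Indeed, the three types
of $O(d)$-irreducible constituents have dimensions $8,112,160$ or
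$24,2576,4576$, and they remain absolutely irreducible under
$\Aut$~\cite{atlas,GT}.
\end{itemize}

By~\cite{V,CKMRV} there is a real radial Schwartz function $f$ with
$f(0)=v_0$, $\int f=v_0^2$, $\hat f\ge0$, and $\hat f=0$ on
$\Lambda^*\setminus\{0\}$. It satisfies $f\le0$ for $|x|\ge2$. Its zeros in
that region lie exactly at the lengths of lattice vectors, and the zero at
$|x|=2$ is simple. In Appendix~\ref{app:root} we check that $f=\phi*\phi$ for
a real radial Schwartz function $\phi$ with $\int\phi=v_0$. By Poisson
summation,
\begin{equation}\label{poisson}
 \sum_{\xi\in\Lambda}\phi(x-\xi)=1\qquad\text{for all }x.
\end{equation}

\subsection{Gap variables}

We write the ellipsoids as $x_i+A_iB$, with $A_i$ symmetric and
$I\le A_i\le(1+\Delta)I$. The gap between two of them is
\begin{equation}\label{gap}
 g_{ij}=\log\max_{\nu\ne0}\frac{\nu\cdot(x_j-x_i)}{|A_i\nu|+|A_j\nu|}.
\end{equation}
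Thus $e^{g_{ij}}$ is the factor by which both must be dilated about their
centers in order to touch. The gap is invariant under affine maps, and the
ellipsoids do not overlap if and only if $g_{ij}\ge0$.

It suffices to consider periodic packings, because one can keep the particles
inside a large cube and repeat it. We take a large period cell, of volume $V$
and with $N$ particles. Sums over all particles, and integrals of periodic
functions, are taken over one cell. By adding particles while there is room,
we may assume that every point is within distance 3 of a center.
Theorem~\ref{thm1} then amounts to the inequality $V/v_0\ge\sum_i\det A_i$.

\section{Second variation around the lattice}
\label{sec:second}

\subsection{Expansion of the gaps}

Let $x_\xi=\xi+u_\xi$ and $A_\xi=e^{S_\xi}$ for $\xi\in\Lambda$, where $u$ and
the symmetric matrices $S$ are small and finitely supported. In this section
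overlaps are allowed. Set
\begin{equation}\label{Edef}
 \E=\sum_{\xi}\Big[1-\det A_\xi\,\big(1+d\ave{g_{\xi,\xi+r}}\big)\Big].
\end{equation}
We write $D_ru_\xi=u_{\xi+r}-u_\xi$. On the bond $(\xi,\xi+r)$ put
$b=\frac12D_ru_\xi$. At each end of the bond put
\[
 s=n\cdot Sn,\qquad t=Sn-sn,\qquad s'=\tr S-s,
\]
and let a bar denote the mean over the two ends.

For $\nu=n+m$ with $m\perp n$, we have to second order
\[
 |e^S\nu|=1+s+\tfrac12s^2+|t|^2+2m\cdot t+\tfrac12|m|^2 .
\]
The maximum in Eq.~\eqref{gap} is therefore attained, to first order, at
$m=b_\perp-2\bar t$, where $b_\perp=b-(b\cdot n)n$. With this value of $m$,
\begin{equation}\label{gexp}
 g=g_1-\tfrac12\Big[(b\cdot n)^2+\overline{s^2}-\bar s^{\,2}
 +2\overline{|t|^2}-|m|^2\Big]+\cdots,\qquad g_1=b\cdot n-\bar s .
\end{equation}
The first-order part of $\E$ vanishes, because $d\ave s=\tr S$. For the
second-order part $\E_2$, we use $(\tr S)^2=d\ave{s(s+s')}$, symmetrize over
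the ends of each bond, and use $(b\cdot n)^2-\bar s^{\,2}-2g_1\bar s=g_1^2$.
This gives
\begin{equation}\label{E2}
 \frac2d\,\E_2-\sum_\xi\ave{g_1^2}
 =\sum_\xi\ave{2\overline{|t|^2}-|m|^2-\overline{ss'}-2g_1\overline{s'}} .
\end{equation}
The same calculation applies to the triangular lattice, with $d=2$.

\subsection{Reduction to triangular lattices}

Each term on the right of Eq.~\eqref{E2} is a trace over $r^\perp$. By (L2),
averaging over the hexagonal planes through $r$ gives
\[
 |t|^2=(d-1)\,\mathbb E_\Pi(t\cdot n^\perp)^2,\quad
 |m|^2=(d-1)\,\mathbb E_\Pi(m\cdot n^\perp)^2,\quad
 s'=(d-1)\,\mathbb E_\Pi\,n^\perp\!\cdot Sn^\perp .
\]
For a coset $\mathcal C$ of $\Lambda\cap\Pi$, let $\E_2^{\mathcal C}$ be the
planar second variation, evaluated on the projections of $u$ and $S$ to
$\Pi$. The linearized gaps $g_1$ are unchanged by this projection. We obtain
the identity
\begin{equation}\label{planes}
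 \frac2d\,\E_2+(d-2)\sum_\xi\ave{g_1^2}
 =(d-1)\,\mathbb E_\Pi\sum_{\mathcal C}\E_2^{\mathcal C},
\end{equation}
where $\mathbb E_\Pi$ now runs over all hexagonal planes.

Orient each $\Pi$, let $r_1,\dots,r_6$ be its minimal vectors in cyclic order,
and let $n^\perp$ be $n$ rotated by $90^\circ$. Define
\begin{equation}\label{angles}
 \alpha_\xi(r)=n^\perp\cdot(m+t_\xi)=n^\perp\cdot(b-S_{\xi+r}n),\qquad
 \vartheta_{\xi,k}=\alpha_\xi(r_{k+1})-\alpha_\xi(r_k).
\end{equation}
To first order, $\alpha_\xi(r)$ is the tilt of the contact normal, seen in the
coordinates in which particle $\xi$ is a sphere.

\begin{proposition}\label{prop:second}
There are $M,c>0$, depending only on $d$, such that for all finitely
supported $(u,S)$,
\[
 \E_2+M\sum_\xi\ave{g_1^2}\ \ge\
 c\sum_\xi\Big(\ave{g_1^2}+\sum_\Pi\sum_{k=1}^6\vartheta_{\xi,k}^2\Big).
\]
\end{proposition}

\begin{proof}
Consider first the triangular lattice in the plane. For each bond, dilate the
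two ellipses until they touch, and draw their common tangent. The six lines
around site $\xi$ bound a hexagon $\mathcal H_\xi$. These hexagons have
disjoint interiors, and far away they are the regular ones of area $2\sqrt3$.
Hence $\sum_\xi(|\mathcal H_\xi|-2\sqrt3)\le0$, and
\[
 \E\ \ge\ \sum_\xi\det A_\xi\left[\frac{|A_\xi^{-1}\mathcal H_\xi|}{2\sqrt3}
 -1-2\ave{g}\right].
\]
The sides of $A_\xi^{-1}\mathcal H_\xi$ lie at distances $e^{g_k}$ from its
center. Its consecutive normals make angles $\pi/3+\theta_k$, where
$\sum_k\theta_k=0$ and $\theta_k=\vartheta_{\xi,k}$ to first order. The bracket
is a smooth function of $(g_k,\theta_k)$, and it vanishes at the origin
together with its differential. When all $g_k=0$, it equals
\[
 \frac1{2\sqrt3}\sum_k\tan\Big(\frac\pi6+\frac{\theta_k}2\Big)-1
 =\frac1{18}\sum_k\theta_k^2+\cdots .
\]
Its quadratic part is thus at least $\frac1{20}\sum\theta_k^2-C\sum g_k^2$.
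This bounds each $\E_2^{\mathcal C}$ from below, and Eq.~\eqref{planes} gives
the claim.
\end{proof}

\subsection{Absence of soft modes}

\begin{lemma}\label{lem:modes}
\emph{(a)} Let $z\ne1$ be a character of $\Lambda$, and let $u_\xi=z^\xi U$ and
$S_\xi=z^\xi S$ with complex amplitudes. If all $g_1$ and all $\vartheta$
vanish, then $U=0$ and $S=0$.

\emph{(b)} Let $u_\xi=\frac12(k\cdot\xi)^2U$ with real $k,U\ne0$, and let
$S=\sym\nabla u$. Then some $\vartheta$ is nonzero.
\end{lemma}

\begin{proof}
(a) Fix $\Pi$ and put $\tau(r)=n^\perp\cdot Sn$. At $\xi=0$, the six numbers
\[
 \alpha(r)=\tfrac12(z^r-1)\,U\cdot n^\perp-z^r\tau(r)
\]
have a common value $\omega$. Since $z^r\alpha(-r)-\alpha(r)=(z^r-1)\tau(r)$,
we have $\tau(r)=\omega$ if $z^r\ne1$. If $z^r=1$, then $\tau(r)=-\omega$
directly. The sum of $\tau$ over the three lines of the hexagon is zero, and
three signs cannot cancel. So $\omega=0$ and $\tau=0$. This means that the
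restriction of the form $S$ to $\Pi$ is scalar, and that
$(z^r-1)\,U\cdot n^\perp=0$.

Varying $\Pi$, we find that $U$ is parallel to every $r$ with $z^r\ne1$. There
are two non-parallel such vectors, so $U=0$. Now $g_1=0$ reads
$(1+z^r)\,n\cdot Sn=0$. Each hexagon contains an $r$ with $z^r\ne-1$, so $S$
vanishes on every $\Pi$. By (L1), $S=0$.

(b) Here $\alpha_0(r)=-(U\cdot n)(k\cdot n)(k\cdot n^\perp)$, which is odd in
$r$. If all $\vartheta$ vanish, then $\alpha_0=0$ in every plane. By (L2), the
polynomial $(U\cdot n)^2(k\cdot n)^2(|k|^2-(k\cdot n)^2)$ then vanishes on
$\RR$. Its spherical average is positive, which contradicts (L1).
\end{proof}

\section{The cost of defects}
\label{sec:defects}

We now consider an arbitrary periodic packing. Four parameters will be chosen
in this order: a large radius $L$, a small tolerance $\eta$, a large length
$R$, and finally $\Delta_0\le\eta$. Until $R$ is fixed at the end of
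Sec.~\ref{sec:crystal}, the constants $c,C$ are independent of $R$. They never
depend on $\Delta$ or on the packing. In the present section they may depend
on $L$ and $\eta$, and we use only that the centers are 2-separated and
3-dense.

\subsection{Charts}

A \emph{chart} at the center $x_i$ is a labelling $\xi\mapsto x_\xi$ of centers
by the lattice points $|\xi|\le L$, with $x_0=x_i$ and
\begin{equation}\label{chart}
 \min_{O\in O(d)}\ \max_{|\xi|\le L}|x_\xi-x_0-O\xi|\le\eta .
\end{equation}
By (L3), a chart labels every center within distance $L-2$ of $x_i$. For small
$\eta$, two charts at the same center differ by an element of $\Aut$. Charts
at nearby centers differ on their overlap by a symmetry of $\Lambda$.

A center with no chart is a \emph{defect}, and $N_D$ is the number of defects.
Let $\mu_i=1$ at a defect, and otherwise let $\mu_i$ be the left side of
Eq.~\eqref{chart}. Define
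\[
 \Phi(x)=\sum_j\phi(x-x_j),\qquad
 \varepsilon_i=\sum_{j\ne i}|f(x_i-x_j)|+\int_{|x-x_i|\le3}(\Phi-1)^2 ,
\]
where $j$ runs over the whole packing. The next lemma is proved in
Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
\emph{(a)} For every $a>0$, we have
$|\Phi(x)-1|\le C_a\sum_j(1+|x-x_j|)^{-a}\mu_j$.

\emph{(b)} There is $L'$ such that for every $\theta>0$ there is $C_\theta$ with
\[
 \mu_i\le C_\theta\sum_{|x_j-x_i|\le C_\theta}\varepsilon_j
 +\theta\sum_{|x_j-x_i|\le L'}\mu_j .
\]
\end{lemma}

\subsection{A localized linear programming bound}

Fix a smooth nondecreasing function $\Theta$ on $[0,\infty)$, with
$\Theta(s)=s$ near $0$ and $\Theta(s)=1$ for $s\ge\frac12$. Set
\[
 w(x)=\Theta\Big(\sum_{j\ \mathrm{defect}}
 \big(1+|x-x_j|^2/R^2\big)^{-(d+1)/2}\Big),\qquad \chi=1-w,
\]
where the sum includes all periodic images. Write $w_i=w(x_i)$ and
$\chi_i=\chi(x_i)$. Then $w=1$ within distance $cR$ of every defect, and
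\begin{equation}\label{weight}
\begin{gathered}
 |\nabla^kw|\le C_kR^{-k}w,\qquad w(x)\le Cw(x')(1+|x-x'|)^{d+1},\\
 \int w+\sum_iw_i\le CR^dN_D,\qquad N_D\le\sum_iw_i\mu_i .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:LP}
For $R$ large, $\displaystyle\int w-v_0\sum_iw_i\ge c\sum_iw_i\mu_i$.
\end{proposition}

\begin{proof}
Put $Y=\sum_iw_i\mu_i$. By Lemma~\ref{lem:rigid}(a) and Eq.~\eqref{weight},
$\int w|\Phi-1|\le CY$. With $\phi_i=\phi(\cdot-x_i)$ and $i$ running over one
cell, we have
\[
 \int w(1-\Phi)=\int w(\Phi-1)^2-\sum_i\int_{\R^d}w\,\phi_i\,(\Phi-1).
\]
Replacing $w$ by $w_i$ in the last integral changes the sum by $O(Y/R)$.
Moreover,
\[
 \int_{\R^d}\phi_i(\Phi-1)=\sum_{j\ne i}f(x_i-x_j),
\]
and every term on the right is nonpositive. Therefore
\[
 \int w(1-\Phi)\ge c\sum_iw_i\varepsilon_i-CY/R\ge c'Y-CY/R .
\]
In the last step we summed Lemma~\ref{lem:rigid}(b) against $w_i$, with
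$\theta$ small enough to absorb its second term.

It remains to compare the left side with $-\int w\,d\nu$, where
$\nu=v_0\sum_i\delta_{x_i}-dx$. Let $Th=h-v_0^{-1}\phi*h$. Then
$\int(h-Th)\,d\nu=\int h(\Phi-1)$ for periodic $h$. By Taylor's formula and
Eq.~\eqref{weight}, $|T^kw|\le CR^{-k}w$. Writing
$w=\sum_{k=0}^d(1-T)T^kw+T^{d+1}w$, we get
\[
 \int w\,d\nu=\int w(\Phi-1)+O(Y/R)+O(R^{-d-1}R^dN_D).
\]
Both errors are $O(Y/R)$.
\end{proof}

\section{Free volume of the crystalline region}
\label{sec:crystal}

On the support of $\chi$, all centers within distance $cR\gg L$ have charts.
These charts need not fit together globally, and they may rotate by large
angles over long distances. We therefore work only with local affine
invariants. In this section the constants do not depend on $\eta$, except for
those taken from Sec.~\ref{sec:defects}.

\subsection{Local volumes and local invariants}

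Fix an $\Aut$-invariant function $\psi\in C_c^\infty(\R^d)$ such that
\[
 \sum_{\zeta\in\Lambda}Q(\zeta)\,\psi(\xi-\zeta)=Q(\xi)
\]
for all polynomials $Q$ of degree at most $d$. Such functions are
standard~\cite{SF}. One convolves $d+1$ indicators of a fundamental domain with
a smooth function having suitable moments, and averages over $\Aut$.

In a chart, interpolate the centers by $y(\xi)=\sum_\zeta x_\zeta\psi(\xi-\zeta)$.
This map is $C^1$-close to an isometry. The \emph{local volume} of the central
particle is
\[
 v=\int\psi(\xi)\,|\det\nabla y(\xi)|\,d\xi ,
\]
and it does not depend on the chart. Put $\mathcal B=R^{-1}\sum_iw_i(\mu_i+\Delta)$.
We claim that
\begin{equation}\label{quadrature}
 \int\chi=\sum_i\chi_iv_i+O(\B).
\end{equation}
Indeed, the functions defined by $\psi_i(y(\xi))=\psi(\xi)$ in a chart at $x_i$
have $\int\psi_i=v_i$, and they sum to one near the support of $\chi$. So the
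error is $\int\sum_i(\chi(x)-\chi_i)\psi_i(x)\,dx$. Expand $\chi_i$ about $x$ to
order $d$. For $1\le|\beta|\le d$, the sum $\sum_i(x_i-x)^\beta\psi_i(x)$
vanishes for an exact lattice. It is thus $O(\mu_j)$, with $x_j$ the center
nearest to $x$. These terms contribute $O(\B)$, and the Taylor remainder
contributes $O(R^{-d-1}\int w)=O(\B)$.

Choose a basis of $\Lambda$, and let $D_a$ be the corresponding differences.
With $F=\nabla y(0)$ and $J=|\det F|$, associate with a chart the vector
\[
 X=(\Gamma,P),\qquad \Gamma_{ab}=F^{-1}D_aD_bx_0,\qquad
 P=\tfrac12\big(F^{-1}A_0^2F^{-T}-I\big).
\]
It is invariant under affine maps of the packing, and
$|X|\le C(\mu+\Delta)\le C\eta$. Let $\tau_\zeta$ be the operation that
recenters a chart at the site labelled $\zeta$, and let
$X_\zeta=X\circ\tau_\zeta$. We write $\|X\|$ for $\max|X_\zeta|$ over a ball
whose radius depends only on $d$ and may increase from line to line.

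We will use three simple properties.
\begin{itemize}
\item[(i)] Apply the affine map that makes $x_0=0$ and $F=I$. Then the
deviations $(u,S)$ from the lattice of spheres are $O(\|X\|)$ at bounded
distance. This is because $\Gamma$ controls the second differences of $x$, the
interpolation reproduces affine maps, and $P$ controls the shapes.
\item[(ii)] To first order, $\Gamma_{ab}=D_aD_bu$ and $P=S-\sym\nabla\tilde u$,
where $\tilde u$ interpolates $u$. The kernel of this linear map consists of
the infinitesimal affine deformations. The constant fields $X$ correspond to
quadratic $u$ with $S=\sym\nabla u+P$. On these fields, Eq.~\eqref{gexp} gives
\begin{equation}\label{gconst}
 g_1=-n\cdot Pn .
\end{equation}
\item[(iii)] The quantity $(\K X)_{abc}=D_c\Gamma_{ab}-D_a\Gamma_{cb}$ vanishes
to first order. So $\K X=O(\|X\|^2)$.
\end{itemize}

For a function $h$ of a chart, let $[h]$ be the sum over $i$ of $\chi_i$ times
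the average of $h$ over the charts at $x_i$. Relabelling by $\Aut$ does not
change $[h]$. Since $\tau_\zeta$ permutes the charts and
$|\nabla\chi|\le Cw/R$,
\begin{equation}\label{shift}
 [h\circ\tau_\zeta]=[h]+O(\B)\qquad\text{if }|h|\le C(\mu+\Delta).
\end{equation}
In particular, $[\|X\|^2]\le C[|X|^2]+C\B$.

\subsection{Coercivity}

\begin{proposition}\label{prop:crystal}
Let $M$ be as in Proposition~\ref{prop:second}, and set
\[
 H=\frac v{v_0}-\det A_0\,\Big(1+\ave{d\,g_{0r}-Mg_{0r}^2}\Big).
\]
For $L$ large, $\eta$ small and $R$ large, $[H]\ge c\,[|X|^2]-C\B$.
\end{proposition}

\begin{proof}
\emph{Step 1: removal of the linear term.} The function $H/J$ is affine
invariant and vanishes for the lattice of spheres. By (ii), its first variation
is a finite sum $\sum_\zeta c_\zeta\cdot X_\zeta$. Take a constant field $X$,
with $u$ a homogeneous quadratic. Then the variation of $v$ is zero because
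$\psi$ is even, and Eq.~\eqref{gconst} shows that the variation of $H$ is
$-\tr P+d\ave{n\cdot Pn}=0$. Hence $\sum_\zeta c_\zeta=0$. Let $H_1$ be the
average over $\Aut$ of
\[
 H-\sum_\zeta\big\{(Jc_\zeta\cdot X)\circ\tau_\zeta-Jc_\zeta\cdot X\big\}.
\]
By Eq.~\eqref{shift}, $[H_1]=[H]+O(\B)$. The function $H_1/J$ is affine
invariant and has zero first variation. Using (i), (ii) and $J=1+O(\eta)$, we
obtain
\begin{equation}\label{taylor}
 H_1=q(X)+O(\eta\|X\|^2),
\end{equation}
where $q$ is a fixed quadratic form in finitely many of the $X_\zeta$.

\emph{Step 2: nonzero wave vectors.} For a finitely supported perturbation of
$\Lambda$, the subtracted terms telescope, and
$\sum_\xi(v_\xi-v_0)=\int(\det\nabla y-1)=0$. Comparing second-order terms with
Eq.~\eqref{Edef}, we find
\[
 \sum_\xi q(X)\circ\tau_\xi=\E_2+M\sum_\xi\ave{g_1^2}
\]
for the linearized fields $X$. Let $\hat q(k)$ and $\hat\K(k)$ be the Fourier
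symbols of the left side and of $\K$. They are continuous on the Brillouin
torus.

For $k\ne0$, with $z^\xi=e^{ik\cdot\xi}$, the kernel of $\hat\K(k)$ consists of
the vectors with $\Gamma_{ab}=(z^a-1)(z^b-1)U$ and arbitrary $P$. These are
exactly the amplitudes of plane waves $(u,S)$. By Plancherel's theorem,
Proposition~\ref{prop:second} holds for each plane wave. By
Lemma~\ref{lem:modes}(a), $\hat q(k)$ is then positive definite on
$\ker\hat\K(k)$.

\emph{Step 3: zero wave vector.} Identify a constant $\Gamma$ with the Hessian
tensor $\Gamma^a_{bc}=\partial_b\partial_cu_a$ in orthonormal coordinates. The
form $\hat q(0)$ is $\Aut$-invariant. As $-I\in\Aut$, it has no cross term
between $\Gamma$ and $P$.

Both $g_1$ and $\vartheta$ vanish on infinitesimal affine deformations, so they
are linear functions of finitely many $X_\zeta$. We may therefore let $k\to0$
in the plane wave inequality. By Eq.~\eqref{gconst} and (L1), $\hat q(0)$ is
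positive definite in $P$. By Lemma~\ref{lem:modes}(b), it is positive on the
nonzero tensors $\Gamma=U\otimes k\otimes k$.

By (L4), its $\Gamma$ part is a combination of the five $O(d)$ invariants
\begin{equation}\label{invariants}
 I_1=\Gamma^a_{bc}\Gamma^a_{bc},\ \ I_2=\Gamma^a_{bc}\Gamma^b_{ac},\ \
 I_3=\Gamma^a_{bb}\Gamma^a_{cc},\ \ I_4=\Gamma^a_{bb}\Gamma^c_{ca},\ \
 I_5=\Gamma^b_{ba}\Gamma^c_{ca}.
\end{equation}
On $U\otimes k\otimes k$ with $|k|=1$, we have $I_1=I_3=|U|^2$ and
$I_2=I_4=I_5=(U\cdot k)^2$. So $\hat q(0)$ takes the values
$\beta_T(|U|^2-(U\cdot k)^2)+\beta_L(U\cdot k)^2$ on these tensors, with
$\beta_T,\beta_L>0$. Put $\beta=\min(\beta_T,\beta_L)$. The form
\[
 \beta I_1+(\beta_T-\beta)(I_1-I_2)+(\beta_L-\beta)I_5
\]
takes the same values, and it is positive definite because $I_1\ge I_2$. Let
$\N$ be this form minus the $\Gamma$ part of $\hat q(0)$. Then $\N$ is an
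invariant form that vanishes on all $U\otimes k\otimes k$.

Appendix~\ref{app:null} constructs a function $H_\N=q_\N(X)+O(\eta\|X\|^2)$ with
$[H_\N]=O(\B)$. The symbol of $q_\N$ is zero on $\ker\hat\K(k)$ for $k\ne0$, and
equals $\N$ at $k=0$. After adding $H_\N$ to $H_1$, we may thus assume that
$\hat q(k)$ is positive definite on $\ker\hat\K(k)$ for \emph{every} $k$.

\emph{Step 4: localization.} By compactness of the torus, there are $M',c>0$
with $\hat q+M'\hat\K^*\hat\K\ge c$. So every finitely supported field $Z$,
whether or not it comes from some $(u,S)$, satisfies
\[
 \sum_\xi q(Z)\circ\tau_\xi+M'\sum_\xi|\K Z|^2\ge c\sum_\xi|Z_\xi|^2 .
\]
In a chart, take $Z_\zeta=\rho(\zeta/\ell)X_\zeta$, where $\rho$ is a fixed
nonzero smooth function supported in the unit ball. Commuting $\rho$ with the
finite-range operators, and using (iii), we get
\[
 \sum_\zeta\rho(\zeta/\ell)^2\,q(X)\circ\tau_\zeta\ \ge\
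 c\sum_\zeta\rho(\zeta/\ell)^2|X_\zeta|^2
 -C(\ell^{-1}+\eta^2)\sum_{|\zeta|\le2\ell}|X_\zeta|^2 ,
\]
with $C$ independent of $\ell$. Apply $[\,\cdot\,]$, use Eq.~\eqref{shift}, and
divide by $\sum_\zeta\rho(\zeta/\ell)^2\asymp\ell^d$. The result is
\[
 [q(X)]\ge(c-C\ell^{-1}-C\eta^2)\,[|X|^2]-C_\ell\B .
\]
Choose $\ell$ large, then $L$ large enough to contain all the sites used, and
then $\eta$ small. Equation~\eqref{taylor} completes the proof.
\end{proof}

\subsection{Matching the two regions}

By Eq.~\eqref{quadrature},
\[
 \frac V{v_0}-\sum_i\det A_i
 =\Big(\frac1{v_0}\int w-\sum_iw_i\Big)-\sum_iw_i(\det A_i-1)
 +\Big[\frac v{v_0}-\det A_0\Big]+O(\B).
\]
We apply Proposition~\ref{prop:LP} to the first term and
Proposition~\ref{prop:crystal} to the third. The errors total at most
\[
 CR^{-1}\sum_iw_i\mu_i+C\Delta\sum_iw_i
 \le C\big(R^{-1}+\Delta R^d\big)\sum_iw_i\mu_i .
\]
Fix $R$ large and then $\Delta_0$ small, so that they are absorbed by the gain
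in Proposition~\ref{prop:LP}. With $R$ fixed, Eq.~\eqref{weight} gives
$\sum w_i\le C\sum w_i\mu_i$. We arrive at the main estimate: for
$\Delta\le\Delta_0$,
\begin{equation}\label{main}
 \frac V{v_0}-\sum_i\det A_i\ \ge\
 c\sum_iw_i+c\,[|X|^2]+\Big[\det A_0\ave{d\,g_{0r}-Mg_{0r}^2}\Big].
\end{equation}
From now on all constants depend only on $d$, and $\B\le C\sum_iw_i$.

\section{Densest packings}
\label{sec:proofs}

\subsection{Ellipsoids: proof of Theorem~\ref{thm1}}

In a chart we have $0\le g_{0r}\le C\eta$, and we may take $\eta$ so small that
$CM\eta\le d$. All three terms on the right of Eq.~\eqref{main} are then
nonnegative. Hence the density $|B|\sum_i\det A_i/V$ is at most $\varphi_d$.

If a periodic packing attains $\varphi_d$, no particle can be added to it, so
Eq.~\eqref{main} applies to the packing itself. It forces $w=0$ and $X=0$ in
every chart. There are thus no defects. In each chart the centers are an affine
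image of $\Lambda$ with some linear part $F$, and $A_i^2=FF^T$. Overlapping
charts give the same affine lattice, so the packing is an affine image of
$\Lambda+B$.

Finally, $A(\Lambda+B)$ is a packing by translates of $AB$ with density
$\varphi_d$. After rescaling, this gives $\phm(E)=\varphi_d$. \qed

\subsection{Bodies that pack worse than spheres: proof of Theorem~\ref{thm2}}

Let
\[
 G(t)=t^4-\frac{6}{d+4}\,t^2+\frac3{(d+2)(d+4)}
\]
be the monic Gegenbauer polynomial of degree 4, so that $G(a\cdot n)$ is a
spherical harmonic of degree 4 for each unit vector $a$. Let $\sigma=1$ if
$p=t^4$ and $\sigma=-1$ if $p=1-t^4$. Let $\bar p$ be the spherical average of
$p(a\cdot n)$. By (L1), for every symmetric $P$,
\begin{equation}\label{design}
\begin{gathered}
 \ave{G(a\cdot n)\,n\cdot Pn}=0,\qquad \ave{p(a\cdot n)}=\bar p,\\
 \sigma\ave{G(a\cdot n)\,p(a\cdot n)}=\ave{G(a\cdot n)^2}\ge c .
\end{gathered}
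\end{equation}
To prove the last inequality, let $\pm t_1,\pm t_2$ be the roots of $G$, with
$0<t_1<t_2$. Suppose that $G(a\cdot n)$ vanishes on $\RR$. Three minimal vectors
with zero sum then force $t_2=2t_1$, so that
$(t_1^2+t_2^2)^2/(t_1t_2)^2=25/4$. But this ratio equals $12(d+2)/(d+4)\ge10$.
Hence the average is positive for every $a$, and uniformly so by compactness.

Consider a periodic packing by copies of $K=K_{\Delta,\epsilon}$, with centers
$x_i$ and axes $e_i$. Since $p\ge0$, it contains the packing of spheroids with
$A_i=I+\Delta e_ie_i^T$, and Eq.~\eqref{main} applies to these. In a chart, put
$a=F^Te_0/|F^Te_0|$. The sign of $e_0$ will not matter. By (i),
$A_\zeta^2-A_0^2=O(\|X\|)$ for bounded $\zeta$. It follows that
\begin{equation}\label{axes}
 e_\zeta=\pm e_0+O(\|X\|/\Delta),\qquad
 a\circ\tau_\zeta=\pm a+O(\|X\|/\Delta).
\end{equation}

\emph{The gaps are forced open.} The dilated spheroids at $0$ and $r$ touch at a
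point
\[
 x_0+e^{g_{0r}}A_0\omega_0=x_r+e^{g_{0r}}A_r\omega_r,\qquad
 |\omega_0|=|\omega_r|=1 .
\]
This point is not interior to both copies of $K$. So
$e^{g_{0r}}\ge1+\epsilon\min\{p(e_0\cdot\omega_0),p(e_r\cdot\omega_r)\}$.
For an affine image of the sphere packing, $A_0^{-1}F$ is orthogonal,
$\omega_0=-\omega_r=A_0^{-1}Fn$, and $e_0\cdot\omega_0=a\cdot n$. By (i) and
Eq.~\eqref{axes}, in general
\begin{equation}\label{forced}
 g_{0r}\ge\epsilon\,p(a\cdot n)-C\epsilon\|X\|/\Delta-C\epsilon^2 .
\end{equation}

\emph{A self-stress.} Let $Z=\ave{G(a\cdot n)\,g_{0r}}$. Expanding the gaps gives
\[
 Z=\sum_\zeta c_\zeta(a)\cdot X_\zeta+O(\|X\|^2),
\]
with coefficients that are smooth and even in $a$. By Eqs.~\eqref{gconst} and
\eqref{design}, $\sum_\zeta c_\zeta(a)=0$. Together with Eq.~\eqref{axes}, this
yields
\[
 Z=\sum_\zeta\big\{(c_\zeta(a)\cdot X)\circ\tau_\zeta-c_\zeta(a)\cdot X\big\}
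 +O(\|X\|^2/\Delta).
\]
By Eq.~\eqref{shift}, $\Delta\,|[Z]|\le C[|X|^2]+C\sum_iw_i$. Note that
$\det A_i=1+\Delta$ for all $i$. For a small constant $\kappa>0$, we may
therefore insert a multiple of $[Z]$ into Eq.~\eqref{main} and obtain
\[
 \frac V{v_0(1+\Delta)}-N\ \ge\ c\sum_iw_i+c\,[|X|^2]
 +\Big[\ave{d\big(1+\sigma\kappa\Delta\,G(a\cdot n)\big)g_{0r}-Mg_{0r}^2}\Big].
\]

\emph{Conclusion.} For small $\eta$, the expression inside $\ave{\cdot}$ is
increasing in $g_{0r}\in[0,C\eta]$. We replace $g_{0r}$ by the positive part of
the right side of Eq.~\eqref{forced}, which is at most $\epsilon$. By
Eq.~\eqref{design}, the average is then at least
\[
 d\epsilon\bar p+c\Delta\epsilon-C\epsilon\|X\|/\Delta-C\epsilon^2 .
\]
By Young's inequality, the third term is absorbed by $c[|X|^2]$ and
$c\sum w_i$, at a cost $C\epsilon^2/\Delta^2$ per particle. For small
$\epsilon$, the remaining part of $c\sum w_i$ makes up for the weights
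$\chi_i=1-w_i$. Thus
\[
 \frac V{v_0}\ge N(1+\Delta)\big(1+d\epsilon\bar p+c\Delta\epsilon
 -C\epsilon^2/\Delta^2\big).
\]
On the other hand, $|K|=|B|(1+\Delta)(1+d\epsilon\bar p+O(\epsilon^2))$. For
$\epsilon\le c'\Delta^3$ with $c'$ small, we conclude that
$N|K|/V\le\varphi_d(1-c'\Delta\epsilon)$. \qed

\section{Summary and discussions}
\label{sec:summary}

We determined the densest packings of nearly spherical ellipsoids in dimensions
8 and 24. Their density is exactly that of spheres, even when each particle may
choose its own shape and volume within a small range. The internal degrees of
freedom that raise the jamming point in the mean field model of~\cite{IUZ} give
no gain here. For the bodies in Eq.~\eqref{body}, asphericity strictly lowers
the maximal density. As $\phm$ is continuous in the Hausdorff metric, there are
open sets of convex bodies, arbitrarily close to the sphere, that pack worse
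than it. These sets contain polytopes.

Several questions remain open.
\begin{itemize}
\item Lemma~\ref{lem:rigid} uses compactness, so we obtain no numerical value of
$\Delta_0$. It would be interesting to find the aspect ratio, if any, at which
orientational order first beats the affine images of $E_8$.

\item Theorem~\ref{thm2} is only an upper bound. We do not know whether the
densest packings of $K_{\Delta,\epsilon}$ are lattice packings.

\item Equation~\eqref{planes} uses only (L2) and the fact that $\RR$ is a
2-design, so it also holds for $D_4$, $E_6$ and $E_7$. A global theorem in those
dimensions would first require the solution of the sphere problem there.

\item In the face-centered cubic lattice, the two hexagonal planes through a bond
meet at the angle $\arccos(1/3)$, and (L2) fails. This leaves room for the
crystals of~\cite{DSCT}. Our results do not decide Ulam's original conjecture in
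three dimensions, and they make no claim about the typical density of disordered
jammed states.
\end{itemize}

\appendix

\section{Square root of the auxiliary function}
\label{app:root}

Rescale so that $\Lambda$ is unimodular, and put $s=|k|^2$. The formulas
of~\cite{V,CKMRV} show that $\hat f$ is analytic in $s\ge0$, and that for large
$s$
\[
 \hat f=\sin^2(\pi s/2)\,\mathcal L(s),\qquad
 \mathcal L(s)=\int_0^\infty\beta(t)\,e^{-\pi st}\,dt,\qquad\beta\ge0 .
\]
Since $\hat f\ge0$ and $\hat f(0)>0$, all its zeros have even order. It thus has
a real analytic square root $\hat\phi$ with $\hat\phi(0)>0$. For large $s$ this
root is $\pm\sin(\pi s/2)\,\mathcal L^{1/2}$.

The function $\mathcal L$ is decreasing and equals $\hat f$ at large odd
integers, so it decays faster than any power. The ratio
$|\mathcal L^{(m)}|/\mathcal L$ is $\pi^m$ times the $m$-th moment of the
probability measure proportional to $\beta(t)e^{-\pi st}dt$. This moment
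decreases with $s$. Hence every derivative of $\mathcal L^{1/2}$ is
$O(\mathcal L^{1/2})$, and $\hat\phi$ is a Schwartz function.

\section{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

\paragraph{Extension of charts.}
For $\rho\ge L$, let $m(\rho)=\sum_{|x_j-x_i|\le2\rho}\mu_j$. If
$\rho\,m(\rho)\le c$ with $c$ small, none of these centers is a defect. Follow a
chain of neighbors of length $O(\rho)$ starting at $x_i$, and align each chart
with the previous one. In a step from $x_j$ to $x_{j'}$, the fitted orthogonal
matrix changes by $O(\mu_j+\mu_{j'})$. The chart at $x_i$, with matrix $O$,
therefore extends to a labelling of all nearby centers such that
\begin{equation}\label{chain}
 |x_\xi-x_i-O\xi|\le C\rho\,m(\rho)\qquad\text{for }|\xi|\le\rho .
\end{equation}

\paragraph{Part (a).}
Let $x_i$ be the center nearest to $x$. If $L\,m(L)>c$, the claim holds because
$\Phi$ is bounded. Otherwise let $\rho_*\le\infty$ be the largest of
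$L,2L,4L,\dots$ with $\rho\,m(\rho)\le c$. Compare $\Phi(x)$ with
$\sum_\xi\phi(x-x_i-O\xi)$, which equals 1 by Eq.~\eqref{poisson}. By
Eq.~\eqref{chain} and the rapid decay of $\nabla\phi$, the dyadic shell of
radius $\rho\le\rho_*$ contributes at most $C_a\rho^{-a}m(\rho)$. All remaining
terms contribute at most $C_a\rho_*^{-a-1}\le C_a\rho_*^{-a}m(2\rho_*)$. Summing
over the shells gives (a).

\paragraph{Packings with $\varepsilon_j=0$.}
We adapt the uniqueness argument of~\cite{CE}. Suppose that a 2-separated,
3-dense set containing $0$ has $\varepsilon_j=0$ at all its points. Then
$\Phi\equiv1$, and all distances are lengths of vectors of $\Lambda$. In the
unimodular scaling, the set has density one and all squared distances are even
integers. It thus generates an even lattice $\Lambda'$ of full rank.

Such a lattice has density at most one. So $\Lambda'$ is unimodular, and the set
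has full density in it. Every vector of $\Lambda'$ is then a difference of two
points of the set, so the minimal distance of $\Lambda'$ is at least that of
$\Lambda$. This characterizes $\Lambda$~\cite{CS}. If some $\xi\in\Lambda'$ were
unoccupied, we would have $0=\sum_jf(\xi-x_j)=\phi*\Phi(\xi)=\int\phi$, which is
false. Hence the set is congruent to $\Lambda$.

By compactness in the local topology, we obtain the following statement. Given
$\rho,\eta'>0$, there is $C'$ such that if
$\sum_{|x_j-x_i|\le C'}\varepsilon_j<1/C'$, then the centers within distance
$\rho$ of $x_i$ are $\eta'$-close to a congruent copy of $\Lambda$.

\paragraph{Infinitesimal rigidity.}
Suppose that $u:\Lambda\to\R^d$ satisfies $r\cdot D_ru=0$ for all $r\in\RR$. Then
$D_{r_1}\cdots D_{r_d}u=0$ for all linearly independent $r_1,\dots,r_d\in\RR$.

Let $z\ne1$ be a homomorphism from $\Lambda$ to $\mathbb C^*$, and pick
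$r\in\RR$ with $z^r\ne1$. Each hexagon through $r$ contains a second, independent
vector with this property. By (L2), such vectors span $\R^d$. So the Laurent
polynomials $\prod_k(z^{r_k}-1)$ have $z=1$ as their only common zero. By the
Nullstellensatz, all differences of $u$ of some finite order vanish, and $u$ is a
polynomial.

By (L1), its leading homogeneous part has zero symmetrized gradient. Therefore
$u$ is an infinitesimal rigid motion. A decreasing sequence of
finite-dimensional spaces stabilizes, so there is $L_1\ge L$ such that every
solution on $|\xi|\le L_1$ is a rigid motion on $|\xi|\le L$.

\paragraph{Part (b).}
Take $L'=2L_1$. If $\sum_{|x_j-x_i|\le C_\theta}\varepsilon_j\ge1/C_\theta$, the
claim follows from $\mu_i\le1$. Otherwise, for $C_\theta$ large, the compactness
statement makes $m=m(L_1)$ as small as we wish. After a rigid motion,
Eq.~\eqref{chain} gives $x_\xi=\xi+u_\xi$ with $|u|\le Cm$ on $|\xi|\le L_1$.
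Since the zero of $f$ at 2 is simple, each bond in this ball satisfies
\[
 |n\cdot D_ru_\xi|\le\big(|x_{\xi+r}-x_\xi|-2\big)+Cm^2
 \le C\varepsilon_\xi+Cm^2 .
\]
Infinitesimal rigidity and finite-dimensional linear algebra now give
$\mu_i\le C\sum_{|\xi|\le L_1}\varepsilon_\xi+Cm^2$. It remains to arrange that
$Cm\le\theta$. \qed

\section{Null Lagrangians}
\label{app:null}

The invariant forms that vanish on all $U\otimes k\otimes k$ make up a
three-dimensional space. In terms of Eq.~\eqref{invariants}, a basis is
\[
 \N_1=I_4-I_5,\qquad \N_2=\tfrac12(I_1+I_2-I_3-I_4),\qquad
 \N_3=I_2-\tfrac12(I_4+I_5).
\]
In a chart, define the smooth fields
$\mathsf e=\frac12(\nabla y^T\nabla y-I)$ and
$\gamma=(\nabla y)^{-1}\nabla^2y$. Then $\mathsf e=O(\mu)$ and
$\gamma=O(\|X\|)$. Also,
\[
 \partial_c\mathsf e_{ab}=\tfrac12(\gamma^a_{bc}+\gamma^b_{ac})+O(\eta|\gamma|),
\]
and $\partial_l\gamma^a_{bc}$ is symmetric in $b,c,l$ up to $O(|\gamma|^2)$.
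Consider the currents
\[
 j^1_c=\mathsf e_{aa}(\gamma^c_{bb}-\gamma^b_{bc}),\qquad
 j^2_c=\mathsf e_{ab}\gamma^a_{bc}-\mathsf e_{ac}\gamma^a_{bb},\qquad
 j^3_c=\mathsf e_{ab}\gamma^c_{ab}-\mathsf e_{ac}\gamma^b_{ab}.
\]
In each divergence the third derivatives of $y$ cancel, which leaves
$\operatorname{div}j^k=\N_k(\gamma)+O(\eta|\gamma|^2)$.

Let $j$ be the combination corresponding to $\N$, and set
$H_\N=v_0^{-1}\int\psi\operatorname{div}j\,d\xi$. By (i), we have
$H_\N=q_\N(X)+O(\eta\|X\|^2)$, where
\[
 q_\N=v_0^{-1}\int\psi\,\N(\nabla^2\tilde u)\,d\xi .
\]
On constant fields this equals $\N(\Gamma)$. For finitely supported $u$, its
lattice sum is $v_0^{-1}\int\N(\nabla^2\tilde u)$, which is zero by Plancherel's
theorem. This gives the stated symbol.

Finally, put $h_\zeta=v_0^{-1}\int\psi(\xi)\,\nabla\psi(\xi-\zeta)\cdot j(\xi)\,d\xi$.
The translates of $\psi$ sum to one, so an integration by parts gives
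$H_\N=\sum_\zeta(h_\zeta-h_\zeta\circ\tau_{-\zeta})$. The sum is finite and
$|h_\zeta|\le C\mu$. By Eq.~\eqref{shift}, $[H_\N]=O(\B)$.

\end{document}
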